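\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\eps{\varepsilon}
\def\cC{{\mathcal C}}
\def\cM{{\mathcal M}}
\def\cA{{\mathcal A}}

\title{The optimal trade-off between degree and block size\\
in the extended P\'olya representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be an even polynomial, nonnegative on a set defined by even polynomials
that include a ball constraint. Magron, Mai, Ebihara and Waki showed that
$(1+\|x\|_2^2)^k(f+\eps)$ is a weighted sum of $s$-nomial squares for
$k=O(\eps^{-c})$ if the set has nonempty interior. Their exponent $c$ depends on
the instance and does not improve with $s$. We prove that $c=1$ works for every
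instance, with or without interior, when $s$ is a power of $\log(1/\eps)$. We
also prove that no universal exponent exists when $s=o(\log(1/\eps))$. Both facts
follow from matching upper and lower bounds on $k$ in terms of $\eps$ and of the
number of exponents that each variable takes in the squared polynomials. These
bounds cover the whole range from monomial squares to arbitrary squares.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Write $[m]:=\{1,\dots,m\}$, $x^2:=(x_1^2,\dots,x_n^2)$ and
$\theta:=1+\|x\|_2^2$. A polynomial in $x=(x_1,\dots,x_n)$ is \emph{even} if it
is a polynomial in $x^2$. An \emph{$s$-nomial} is a polynomial with at most $s$
terms, and $\Sigma_s$ is the cone of sums of squares of $s$-nomials. Squaring the
variables turns a polynomial optimization problem on the nonnegative orthant into
\begin{equation}\label{eq:pop}
 f^\star:=\sup_{x\in S}f(x)\,,\qquad
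 S:=\{x\in\R^n:g_j(x)\ge0\,,\ j\in[m]\}\,,
\end{equation}
where $f,g_1,\dots,g_m$ are even, no $g_j$ is zero, and $g_m=1$. For example, the
squared positive maximal singular value (PMSV) of a matrix $M$ is obtained with
$f=\|Mx^2\|_2^2$, $g_1=1-\sum_ix_i^4$ and $m=2$.

Let $d_f:=\lfloor\deg(f)/2\rfloor+1$. For $f$ nonnegative on $S$ and $\eps>0$, we
study identities
\begin{equation}\label{eq:rep}
 \theta^k(f+\eps)=\sum_{j\in[m]}\sigma_jg_j\,,\qquad
 \deg(\sigma_jg_j)\le2(k+d_f)\,.
\end{equation}
They go back to the constrained P\'olya theorem of Dickinson and Povh \cite{DP}.
Magron, Mai, Ebihara and Waki \cite[Theorem~1]{MMEW}, see also \cite{MMLT}, give
a degree bound. If $g_1=L-\|x\|_2^2$ and $S$ has nonempty interior, then
\eqref{eq:rep} holds with $\sigma_j\in\Sigma_1$ for all $k\ge\bar c\eps^{-c}$,
where $\bar c$ and $c$ depend on the data. Their relaxations use multipliers in
$\Sigma_s$, but are analyzed only through the inclusion
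$\Sigma_1\subset\Sigma_s$. This leaves open what is gained by taking $s>1$.

\paragraph{Contributions.}
We say that a polynomial has \emph{grid width} at most $w$ if each variable occurs
in its monomials with at most $w$ distinct exponents, counting the exponent $0$.
Such a polynomial is a $w^n$-nomial, and an $s$-nomial has grid width at most $s$.
Put $\ell:=\log(1/\eps)$. We show that, for sums of squares of polynomials of grid
width at most $w$, the worst-case order of $k$ in \eqref{eq:rep} is
\[
 e^{-w}\eps^{-c}+\frac{\ell^4}{\eps\,(w+\ell^2)}+\frac{\ell^2}{\sqrt\eps}\,.
\]
Every instance satisfies this upper bound for some $c$, and for every $c$ some
instance satisfies it as a lower bound. Both bounds are uniform in $w\ge1$
(Theorem~\ref{thm:main}). The case $w=1$ is the bound of \cite{MMEW} without the
assumption on the interior. There are four regimes.
\begin{center}
\begin{tabular}{|c|c|}
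\hline
grid width & worst-case order of $k$\\
\hline
$w=o(\ell)$, e.g.\ $w$ fixed & arbitrarily large powers of $1/\eps$\\
$c\ell\le w\le\ell^2$ & $\ell^2/\eps$\\
$\ell^2\le w\le\ell^2/\sqrt\eps$ & $\ell^4/(\eps w)$\\
$w\ge\ell^2/\sqrt\eps$ & $\ell^2/\sqrt\eps$\\
\hline
\end{tabular}
\end{center}
In particular, $k=O(1/\eps)$ always suffices with $s=\lceil\ell\rceil^{4n}$, and
the exponent $1$ cannot be lowered when $s=\eps^{-o(1)}$. If the products of the
constraints are added to the description of $S$, then an $s$ independent of $\eps$
gives $k=O(\ell/\eps)$, which is again optimal (Theorem~\ref{thm:prod}).

\paragraph{Related works.}
Multipliers in $\Sigma_s$ were studied in \cite{AM} for $s=2$ and in \cite{GKS}
for general $s$. For certificates without squares on general compact sets,
Heijmans-Kuryatnikova, Vera and Zuluaga \cite{HVZ} obtain degree bounds whose
exponent is twice a \L ojasiewicz exponent. For unrestricted squares,
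Taveira Blomenhofer et al.\ \cite{TB} and Zhao and Gan \cite{ZG} recently showed
that the worst-case degree in Putinar's theorem has order $\ell^2/\sqrt\eps$. For
Schm\"udgen's theorem it has order $\ell/\sqrt\eps$ \cite{TB}. These certificates
need neither evenness nor denominators, but the size of their Gram matrices is a
power of $1/\eps$. They correspond to the last row of the table. To our knowledge
the other three rows are new.

Our upper bound follows the plan of \cite{ZG}: start from a Krivine--Stengle
identity, remove the products of constraints with a common multiplier built from a
dyadic rational function, and finish with a Chebyshev polynomial. To keep the
blocks small, we carry out the second step with polynomial identities of
logarithmic degree. In the third we use a high power times a Chebyshev polynomial
of low degree, so that the remainders have few terms and the sparse univariate
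theorem of Averkov and Scheiderer \cite{AS} applies. Our examples are variants of
those in \cite[(1.4)]{ZG} and \cite[Example~2.7]{TB}. The idea of forcing
multipliers of size $\exp(\Omega(\ell^2))$ is also in \cite{ZG}. The dependence on
$w$ is obtained from Tur\'an's method \cite{Turan} and from the M\"untz--Legendre
polynomials \cite{BEZ}.

\section{Sharpening the extended P\'olya representation}
\label{sec:upper}
For an integer $w\ge1$ we use two cones. The cone $\Omega_w$ consists of all sums
of squares of polynomials of grid width at most $w$. The cone $\Gamma_w$ consists
of the sums of terms $(x^\alpha h(x^2))^2$ with $\alpha\in\N^n$ and
$\deg h\le w-1$. Then $\Gamma_1=\Omega_1=\Sigma_1$, and
\begin{equation}\label{eq:incl}
 \Gamma_w\subset\Omega_w\,,\qquad \Sigma_w\subset\Omega_w\,,\qquad
 \Gamma_w\subset\Sigma_s\ \text{ for }\ s=\tbinom{n+w-1}{n}\le w^n\,.
\end{equation}
Upper bounds are proved for the smaller cone $\Gamma_w$ and lower bounds for the
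larger cone $\Omega_w$. We assume the following.
\begin{itemize}
\item[(H)] For each $x\in\R^n\setminus\{0\}$, the top-degree form of some $g_j$ is
negative at $x$.
\end{itemize}
This holds if $g_1=L-\|x\|_2^2$ or $g_1=L-\sum_ix_i^4$. Throughout,
$0<\eps\le1/3$, so that $\ell=\log(1/\eps)\ge1$. Put
\[
 K(\eps,w,b):=\frac{b^2}{\eps\,(w+b)}+\frac{b}{\sqrt\eps}\,.
\]

\begin{thm}\label{thm:main}
\leavevmode
\begin{enumerate}
\item Let $S$ be as in \eqref{eq:pop}, assume {\rm(H)}, and let $f$ be even and
nonnegative on $S$. There are $c,\bar c>0$, depending only on $f,g_1,\dots,g_m$,
such that for all $\eps\in(0,1/3]$, all $w\ge1$ and all integers
\[
 k\ge\bar c\,\big(e^{-w}\eps^{-c}+K(\eps,w,\ell^2)\big)\,,
\]
the representation \eqref{eq:rep} holds with $\sigma_j\in\Gamma_w$.
\item For every $c>0$ there are such data, with $n=3$, $g_1=4-\|x\|_2^2$ and $S$
having nonempty interior, and constants $\underline c,\eps_0>0$ with the following
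property. For all $\eps\in(0,\eps_0]$ and all $w\ge1$, every representation
\eqref{eq:rep} with $\sigma_j\in\Omega_w$ satisfies
\[
 k\ge\underline c\,\big(e^{-w}\eps^{-c}+K(\eps,w,\ell^2)\big)\,.
\]
\end{enumerate}
\end{thm}

We call $g_1,\dots,g_m$ a \emph{product description} if they are the products
$\prod_{i\in J}h_i$, $J\subset[q]$, of some even polynomials $h_1,\dots,h_q$.
Adding redundant constraints turns any description into one of this kind and
preserves (H).

\begin{thm}\label{thm:prod}
\leavevmode
\begin{enumerate}
\item In Theorem~\ref{thm:main}(1), suppose that $g_1,\dots,g_m$ is a product
description. There are $w_0,\bar c>0$, independent of $\eps$, such that
\eqref{eq:rep} holds with $\sigma_j\in\Gamma_w$ whenever $w\ge w_0$ and
$k\ge\bar c\,K(\eps,w,\ell)$.
\item There are such data with $n=2$, and constants $\underline c,\eps_0>0$, for
which \eqref{eq:rep} with $\eps\le\eps_0$ and $\sigma_j\in\Omega_w$ implies
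$k\ge\underline c\,K(\eps,w,\ell)$, for every $w\ge1$.
\end{enumerate}
\end{thm}

The upper bounds are proved in this section and the lower bounds in
Section~\ref{sec:lower}. The letter $C$ denotes positive constants that may change
from line to line. These constants, and those implied by $O(\cdot)$, depend only
on the fixed polynomials and never on $\eps$, $w$ or $k$.

\subsection{Passing to the simplex}
Let $z=(z_1,\dots,z_n)$, $z_0:=1-z_1-\dots-z_n$ and
$\Delta:=\{z:z_0,\dots,z_n\ge0\}$. For $P\in\R[z]$, let $\|P\|$ be the sum of the
absolute values of its coefficients in $z_1,\dots,z_n$. This norm is
submultiplicative. Under the substitution $z_i=x_i^2/\theta$, which gives
$z_0=1/\theta$, an even polynomial $p=\sum_\alpha p_\alpha x^{2\alpha}$ of degree
at most $2\mu$ satisfies
\begin{equation}\label{eq:hom}
 p/\theta^\mu=\sum_\alpha p_\alpha\,z_0^{\mu-|\alpha|}
 z_1^{\alpha_1}\cdots z_n^{\alpha_n}\,.
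\end{equation}
Put $d:=d_f$ and $d_j:=\deg(g_j)/2$. Define $F,G_j\in\R[z]$ by
$F:=\lambda f/\theta^d$ and $G_j:=\lambda_jg_j/\theta^{d_j}$, where
$\lambda,\lambda_j\in(0,1]$ are chosen so that $\|F\|\le1/2$, $\|G_j\|\le1$ and
$G_m=1$. Let
\[
 \hat S:=\{z\in\Delta:G_j(z)\ge0\,,\ j\in[m]\}\,.
\]
If $z\in\Delta$ and $z_0=0$, then $G_j(z)/\lambda_j$ is the top-degree form of
$g_j$ at $(\sqrt{z_1},\dots,\sqrt{z_n})\ne0$. So (H) gives $z_0>0$ on $\hat S$.
Each $z\in\hat S$ is therefore the image of the point $x\in S$ with
$x_i=\sqrt{z_i/z_0}$, and $F\ge0$ on $\hat S$. By compactness there is
$\kappa\in(0,1]$ with $z_0^d\ge2\kappa$ on $\hat S$. Set
$\delta:=\lambda\kappa\eps/2\le1/6$. Then $\log(1/\delta)=O(\ell)$ and
\begin{equation}\label{eq:split}
 \lambda(f+\eps)/\theta^d=(F+2\delta)+\lambda\eps\,(z_0^d-\kappa)\,.
\end{equation}

For $\alpha\in\N^{n+1}$ write $z^\alpha:=z_0^{\alpha_0}\cdots z_n^{\alpha_n}$.
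For real $N,D\ge0$, let $\cC(N,D)$ be the cone of sums of terms $z^\alpha h^2$
with $|\alpha|\le N$, $h\in\R[z]$ and $\deg h\le D$. Let
$\cM(N,D):=\sum_j\cC(N,D)G_j$, which contains $\cC(N,D)$. We use three facts.
\begin{itemize}
\item[(a)] $\cC(N,D)\,\cM(N',D')\subset\cM(N+N',D+D')$, and likewise with $\cC$ in
place of $\cM$.
\item[(b)] $\|P\|\pm P\in\cC(\deg P,0)$. Indeed, expanding
$1=(z_0+\dots+z_n)^{|\alpha|}$ shows that $1\pm z^\alpha\in\cC(|\alpha|,0)$.
\item[(c)] If the polynomial \eqref{eq:split} lies in $\cM(N,D)$ with $D\le w-1$,
then \eqref{eq:rep} holds with $\sigma_j\in\Gamma_w$ for every
$k\ge N+2D+\max_jd_j$.
\end{itemize}
To see (c), multiply by $\theta^{k+d}$. A term $z^\alpha h^2G_j$ becomes
\[
 \lambda_j\,\theta^{k+d-|\alpha|-2\deg h-d_j}\,
 x_1^{2\alpha_1}\cdots x_n^{2\alpha_n}\,(\theta^{\deg h}h)^2\,g_j\,.
\]
Here $\theta^{\deg h}h$ is a polynomial in $x^2$ of degree at most $\deg h$, the
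power of $\theta$ is a sum of monomial squares, and the total degree is at most
$2(k+d)$.

\subsection{Using monomial squares}
We first need some polynomial bound for $w=1$ that does not assume an interior. We
make no attempt to optimize it. The proof combines Bernstein approximation of
Lipschitz weights, as in \cite{MM}, with the quadratic penalty of \cite{HVZ}.

\begin{lem}\label{lem:mono}
Let $P\in\R[z]$ be nonnegative on $\hat S$. There are $c_0,C>0$ such that
$P+t\in\cM(Ct^{-c_0},0)$ for all $t\in(0,1]$.
\end{lem}

\begin{proof}
Let $\varphi_j:=\max\{-G_j,0\}$. On $\Delta$, the continuous semialgebraic
function $\max\{-P,0\}$ vanishes wherever $\sum_j\varphi_j^2$ does. The
\L ojasiewicz inequality \cite[Corollary~2.6.7]{BCR} gives $c_0\ge1$ with
$\max\{-P,0\}^{c_0}\le C\sum_j\varphi_j^2$ on $\Delta$. Applying it at the points
where $P\le-t/2$, we get $\Lambda=Ct^{1-c_0}\ge1$ such that
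\begin{equation}\label{eq:pen}
 P+t+\Lambda\sum_j\varphi_j^2\ge t/2\quad\text{on }\Delta\,.
\end{equation}

Let $b_\alpha:=\frac{|\alpha|!}{\alpha!}z^\alpha$. For a Lipschitz function
$\varphi$ on $\Delta$, put
$B_N\varphi:=\sum_{|\alpha|=N}\varphi(\alpha/N)b_\alpha$, where points of $\Delta$
are given by their coordinates $(z_0,\dots,z_n)$. Fix $\beta$ with $|\beta|=\mu$.
For $|\gamma|=N+\mu$, the coefficient of $b_\gamma$ in $z^\beta B_N\varphi$ is
\[
 \varphi\Big(\frac{\gamma-\beta}{N}\Big)\,
 \frac{N!\,\gamma!}{(N+\mu)!\,(\gamma-\beta)!}
\]
if $\gamma\ge\beta$, and $0$ otherwise. In both cases it equals
$\varphi(\xi)\xi^\beta+O(1/N)$ with $\xi:=\gamma/(N+\mu)$, uniformly in $\gamma$.

Write $P+t$ and all $G_j$ as forms of a common degree $\mu$ in $z_0,\dots,z_n$. We
have $B_N1=1$ and $-G_j\varphi_j=\varphi_j^2$. Hence the coefficient of $b_\gamma$
in $P+t-\Lambda\sum_jG_jB_N\varphi_j$ is the left side of \eqref{eq:pen} at $\xi$,
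up to $O(\Lambda/N)$. All these coefficients are nonnegative for
$N=\lceil C\Lambda/t\rceil$. Since $B_N\varphi_j\in\cC(N,0)$, the lemma follows.
\end{proof}

Taking $P=z_0^d-2\kappa$ and $t=\kappa$, we obtain
\begin{equation}\label{eq:z0}
 z_0^d-\kappa\in\cM(C,0)\,.
\end{equation}

\subsection{Finding a denominator of logarithmic degree}

\begin{lem}\label{lem:tau}
There is $\tau\in\R[z]$ such that
\begin{equation}\label{eq:tau}
 \tau\in\cM(D_0,D_0)\,,\quad \tau(F+\delta)-1\in\cM(D_0,D_0)\,,\quad
 \deg\tau\le D_0\,,\quad \|\tau\|\le e^b\,,
\end{equation}
with $D_0=C\ell$ and $b=C\ell^2$, where $C\ge1$. For a product description one can
take $D_0=C$ and $b=C\ell$.
\end{lem}

\begin{proof}
The Krivine--Stengle theorem \cite[Corollary~4.4.3]{BCR} gives $PF=F^{2r}+Q$ with
$r\ge1$ and $P,Q$ in the preordering generated by $z_0,\dots,z_n,G_1,\dots,G_m$.
Thus $P=\sum_{J\subset[m]}P_J\prod_{j\in J}G_j$ with $P_J\in\cC(C,C)$, and
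similarly for $Q$. These data do not depend on $\eps$. For $\eta\in[0,1]$, define
$P_\eta$ and $Q_\eta$ by replacing each $G_j$ by $G_j+\eta$ in these products.
The polynomial
\[
 E:=P_\eta F-F^{2r}-Q_\eta
\]
has bounded degree, and $\|E\|\le C\eta$. Choose $\eta=2^{-\nu}$ with $\nu\in\N$
and $\nu=O(\ell)$ so that $\|E\|\le\delta^{2r}/2$.

We claim that there is a polynomial $W$ with
\begin{equation}\label{eq:W}
 W-1\in\cC(0,C\ell)\,,\qquad \|W\|\le e^{C\ell^2}\,,\qquad
 W\prod_{j\in J}(G_j+\eta)\in\cM(C,C\ell)\ \text{ for all }J\subset[m]\,.
\end{equation}
Define
\[
 B(t):=\prod_{i=0}^{\nu}(1+4^it^2)\,,\qquad
 A(t):=B(t)\sum_{i=0}^{\nu}\frac{2^i}{1+4^it^2}\,,\qquad
 X(t):=(t+\eta)\frac{A(t)}{B(t)}\,.
\]
Then $2/5\le X\le6$ on $[0,1]$. For the upper bound, $\eta A/B\le2$, and for $t>0$
we have $tA/B\le\sum_i\min\{2^it,(2^it)^{-1}\}\le4$. For the lower bound, use the
term $i=\nu$ if $t\le\eta$, and the term with $1/2<2^it\le1$ otherwise.

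So the polynomial $R:=B^2(X-2/5)(6-X)$, of degree $4\nu+4$, is nonnegative on
$[0,1]$. By the Markov--Luk\'acs theorem, $R=s_0+s_1t(1-t)$ with sums of squares
$s_0,s_1$ of degree at most $4\nu+4$. Since $1-G_j\in\cC(C,0)$ by (b), we get
$R(G_j)\in\cM(C,C\ell)$.

For $J\ne\emptyset$, the monomial $\prod_{j\in J}X_j$ in new variables $X_j$ is
positive on the box $[2/5,6]^J$. Putinar's theorem \cite{Putinar} gives sums of
squares $s_{J,j}$ in these variables, independent of $\eps$, such that
\[
 \prod_{j\in J}X_j=s_{J,0}+\sum_{j\in J}s_{J,j}\,(X_j-2/5)(6-X_j)\,.
\]
Fix an integer $\mu\ge1$ such that all $s_{J,j}$ have degree at most $2\mu-2$.
Substitute $X_j=X(G_j)$ and multiply by $\prod_{j\in J}B(G_j)^{2\mu}$. The right
side becomes a combination of $1$ and the $R(G_j)$ whose coefficients are sums of
squares of polynomials of degree $O(\ell)$. With $V:=AB^{2\mu-1}$, this gives
\[
 \prod_{j\in J}\big((G_j+\eta)V(G_j)\big)\in\cM(C,C\ell)\,.
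\]
Now $V$ is a polynomial in $t^2$ with nonnegative coefficients. It has degree
$O(\ell)$, $V(0)\ge1$ and $V(1)\le e^{C\ell^2}$. As $\|V(G_j)\|\le V(1)$, the
polynomial $W:=\prod_{j\in[m]}V(G_j)$ satisfies \eqref{eq:W}. In particular,
$WP_\eta$ and $WQ_\eta$ lie in $\cM(C,C\ell)$.

By convexity, $U(t):=t^{2r}-\delta^{2r}+2r\delta^{2r-1}(t+\delta)$ is nonnegative
on $\R$, so it is a sum of squares. Put
$\tau:=2\delta^{-2r}W\,(P_\eta+2r\delta^{2r-1})$. Then
\[
 \tau(F+\delta)-1=(W-1)+2\delta^{-2r}W
 \Big(U(F)+Q_\eta+\delta P_\eta+\big(\tfrac12\delta^{2r}+E\big)\Big)\,.
\]
By (b), $\frac12\delta^{2r}+E\in\cC(C,0)$. This proves \eqref{eq:tau}.

For a product description, each $\prod_{j\in J}G_j$ is a square times one of the
$G_j$. Hence $P,Q\in\cM(C,C)$, and the last paragraph applies with $\eta=0$ and
$W=1$.
\end{proof}

\subsection{Removing the denominator with small blocks}
We use the following theorem of Averkov and Scheiderer \cite{AS}. \emph{If
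$P\in\R[u]$ has at most $2D+1$ terms and is nonnegative on $[0,\infty)$, then $P$
is a sum of terms $u^ih(u)^2$ with $0\le i\le\deg P$ and $\deg h\le D$.}

\begin{lem}\label{lem:amp}
Suppose that \eqref{eq:tau} holds with $b\ge1$. Let $N,D\ge1$ be integers
satisfying
\[
 {\rm(i)}\ \ \delta N\ge b\,,\qquad\text{or}\qquad
 {\rm(ii)}\ \ D\ge2b\ \text{ and }\ \delta ND\ge2b^2\,.
\]
Then $F+2\delta\in\cM\big(D_0+2d(N+D+1),\,D_0+d(D+2)\big)$.
\end{lem}

\begin{proof}
Let $T_D$ be the Chebyshev polynomial of degree $D$, and put
\[
 \psi(u):=u^N\,T_D\big(1+(u-1)N/D\big)\,,\qquad
 \phi(u):=e^{-b}\,u\,\psi(u)^2\,.
\]
Let $u\in[0,1]$ and $v:=(1-u)N/D$, so that $u^N\le e^{-vD}$. If $v\le2$, then
$|T_D(1-v)|\le1$. If $v>2$, then $|T_D(1-v)|\le(2v)^D\le e^{vD}$. In both cases
$|\psi(u)|\le1$.

Now let $u\ge1+\delta$. In case (i), $\psi(u)^2\ge(1+\delta)^{2N}\ge e^b$. In case
(ii), the inequality $T_D(1+y)\ge\frac12(1+\sqrt{2y})^D$ for $y\ge0$ gives
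\[
 \psi(u)\ge\tfrac12(1+2b/D)^D\ge\tfrac12\,2^{2b}\ge2^b\,,
\]
so again $\psi(u)^2\ge e^b$. We have shown that
\[
 0\le\phi\le e^{-b}\ \text{ on }[0,1]\,,\qquad
 \phi(u)\ge u\ \text{ for }u\ge1+\delta\,.
\]

Define
\[
 P_0(u):=1-u+\delta+\phi(u)\,,\qquad P_1(u):=P_0(u)-e^b(1-u)\phi(u)\,.
\]
Then $P_0\ge P_1\ge0$ on $[0,1]$ and $P_1\ge P_0\ge0$ on $[1,\infty)$. The
exponents of both polynomials lie in $\{0,1\}\cup\{2N+1,\dots,2N+2D+2\}$, so each
has at most $2D+4$ terms. By \cite{AS}, each is a sum of terms $u^ih^2$ with
$i\le2(N+D+1)$ and $\deg h\le D+2$. The polynomial $\phi$ is itself such a term.

Substitute $u=1-F-\delta$, which lies in $\cC(d,0)$ by (b). Then $\phi(u)$,
$P_0(u)$ and $P_1(u)$ lie in $\cC(2d(N+D+1),d(D+2))$. Expanding the right side
verifies the identity
\[
 F+2\delta=\phi(u)\big(\tau(F+\delta)-1\big)
 +P_0(u)\,(1-e^{-b}\tau)+P_1(u)\,e^{-b}\tau\,.
\]
By (b), $1-e^{-b}\tau\in\cC(D_0,0)$. The lemma now follows from \eqref{eq:tau}
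and (a).
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}(1) and~\ref{thm:prod}(1)]
Take $D_0\le b$ from Lemma~\ref{lem:tau} and put $w_0:=2(D_0+3d+1)$. Suppose first
that $w\ge w_0$. Choose
\[
 D:=\min\Big\{\Big\lfloor\frac{w}{2d}\Big\rfloor,
 \Big\lceil\frac{2b}{\sqrt\delta}\Big\rceil\Big\}\,,\qquad
 N:=\begin{cases}\lceil b/\delta\rceil&\text{if }D<2b\,,\\
 \lceil2b^2/(\delta D)\rceil&\text{otherwise.}\end{cases}
\]
Lemma~\ref{lem:amp} applies, and $D_0+d(D+2)\le w-1$. In both cases
$N\le1+3b^2/(\delta(D+b))$. Whichever term attains the minimum defining $D$, it
follows that $N+D+D_0=O(K(\eps,w,b))$. By \eqref{eq:split}, \eqref{eq:z0} and (c),
the representation \eqref{eq:rep} holds with $\sigma_j\in\Gamma_w$ for all
$k\ge C\,K(\eps,w,b)$.

For a product description, $w_0$ is a constant and $b=C\ell$. This proves
Theorem~\ref{thm:prod}(1). In general $b=C\ell^2$, and it remains to treat
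$w<w_0$. Here $w_0\le C_1\ell$ for a constant $C_1$. Lemma~\ref{lem:mono} for
$P=F$, together with \eqref{eq:split}, \eqref{eq:z0} and (c), gives \eqref{eq:rep}
with $\sigma_j\in\Gamma_1\subset\Gamma_w$ for $k\ge C\eps^{-c_0}$. Finally,
$\eps^{-c_0}\le e^{-w}\eps^{-c}$ for $c:=c_0+C_1$.
\end{proof}

\section{Bounding the degree from below}
\label{sec:lower}
For a continuous function $\Phi:\R\to(0,\infty)$ and $\rho>0$, define
\[
 \cA(\Phi,\rho):=\int_0^\rho\big|\log\Phi(t)-\log\Phi(-t)\big|\,\frac{dt}{t}\,.
\]
In our main example, some multiplier restricted to some line has a large value of
$\cA$. The next three lemmas bound $\cA$ from above in terms of $k$ and $w$.

\subsection{Estimating growth}

\begin{lem}\label{lem:jensen}
Let $\Phi$ be entire and positive on $\R$. Let $0<\rho\le r/16$ and
$t_0\in[0,\rho]$. If $|\Phi(t)|\le e^T\Phi(t_0)$ for all complex $|t|\le r$, then
$\cA(\Phi,\rho)\le48\,T/\log(r/\rho)$.
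\end{lem}

\begin{proof}
Rescale so that $r=1$ and $\Phi(t_0)=e^{-T}$. Let $\zeta_1,\dots,\zeta_\nu$ be the
zeros of $\Phi$ in $|t|\le\sqrt\rho$, with multiplicity. Write
$\Phi=H\prod_i\beta_i$, where $\beta_i(t):=(t-\zeta_i)/(1-\bar\zeta_it)$. By the
maximum principle, $|H|\le1$ on the unit disc. Since
$|\beta_i(t_0)|\le2\sqrt\rho\le\rho^{1/4}$, we get $\nu\le4T/\log(1/\rho)$.

For complex $a$ and $t>0$, both numbers $|1\pm at|$ lie between $|1-|a|t|$ and
$1+|a|t$. Hence
\[
 \int_0^\infty\Big|\log\Big|\frac{1-at}{1+at}\Big|\Big|\,\frac{dt}{t}
 \le\int_0^\infty\log\Big|\frac{1+t}{1-t}\Big|\,\frac{dt}{t}=\frac{\pi^2}{2}\,.
\]
Taking $a=1/\zeta_i$ and $a=\bar\zeta_i$, we see that each $\beta_i$ contributes
at most $\pi^2$ to $\cA(\Phi,\rho)$.

The function $P:=-\log|H|$ is nonnegative and harmonic in $|t|<\sqrt\rho$, and
$P(t_0)\le T$. As $\rho\le\sqrt\rho/4$, Harnack's inequality gives
$P(0)\le5T/3$, and then $|P(t)-P(-t)|\le8Tt/\sqrt\rho$ for $0\le t\le\rho$. So $H$
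contributes at most $8T\sqrt\rho\le8T/\log(1/\rho)$. It remains to note that
$4\pi^2+8<48$.
\end{proof}

The next lemma is a form of Tur\'an's inequality \cite{Turan}, with the usual
interpolation proof.

\begin{lem}\label{lem:turan}
Let $\Phi$ be a finite sum of squares of functions
$H(t)=\sum_{j\in[w]}c_je^{\mu_jt}$, where the $c_j\in\R$ and $\mu_j\in[0,1/r]$ may
depend on $H$. Then there is $t_0\in[0,r/16]$ such that
$|\Phi(t)|\le e^{105w}\Phi(t_0)$ for all complex $|t|\le r$.
\end{lem}

\begin{proof}
We may assume that $r=1$ and that the $\mu_j$ in each $H$ are distinct. Fix $H$
and $|t|\le1$. Put $h:=1/(16w)$, $a:=t/h$ and
$\xi_j:=e^{\mu_jh}\in[1,e^h]\subset[1,2]$. Let $Q=\sum_{i<w}Q_i\xi^i$ interpolate
$\xi\mapsto\xi^a$ at the $\xi_j$. Then
\[
 H(t)=\sum_jc_jQ(\xi_j)=\sum_{i<w}Q_iH(ih)\,.
\]
A divided difference of $\xi^a$ of order $i<w$ at these nodes has modulus at most
\[
 \max_{\xi\in[1,e^h]}\Big|\binom ai\xi^{a-i}\Big|\le e\,\frac{(17w)^i}{i!}\,.
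\]
The absolute values of the coefficients of $\prod_{l\le i}(\xi-\xi_l)$ sum to at
most $3^i$. Newton's interpolation formula gives
$\sum_i|Q_i|\le e\sum_i(51w)^i/i!\le e^{52w}$. Hence
$|H(t)|^2\le e^{104w}\sum_{i<w}H(ih)^2$. Sum over $H$, and let $t_0$ be a point
$ih$, $0\le i<w$, at which $\Phi$ is largest.
\end{proof}

\begin{lem}\label{lem:muntz}
Let $\sigma\in\Omega_w$ have degree at most $2N$, where $N\ge1$ is an integer. Put
\[
 Z:=N\eps+\sqrt{N\eps\min\{w,2N\}}\,.
\]
For all complex $t_1,\dots,t_n$ with $|t_i|\le\eps$,
\[
 |\sigma(e^{t_1},\dots,e^{t_n})|\le
 C\,\eps^{-2n}\,e^{CZ}\max_{[0,e^{-\eps}]^n}\sigma\,,
\]
where $C$ depends only on $n$.
\end{lem}

\begin{proof}
The squared polynomials have degree at most $N$, so we may assume $w\le N+1\le2N$.
Let $0\le\lambda_1<\dots<\lambda_w\le N$ be integers. The M\"untz--Legendre
polynomials are given by
\[
 L_j(e^t)=\frac1{2\pi\mathrm i}\oint\prod_{l<j}
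 \frac{\zeta+\lambda_l+1}{\zeta-\lambda_l}\cdot
 \frac{e^{t\zeta}}{\zeta-\lambda_j}\,d\zeta\,,\qquad j\in[w]\,,
\]
where the contour surrounds all the poles. By \cite{BEZ}, the polynomials
$\sqrt{2\lambda_j+1}\,L_j$ form an orthonormal basis of
$\mathrm{span}\{x^{\lambda_1},\dots,x^{\lambda_w}\}$ in $L^2[0,1]$.

Integrate over the circle $|\zeta|=Y:=2N+\sqrt{Nw/\eps}$. There
$|\zeta-\lambda_l|\ge Y/2$, so each factor of the product has modulus at most
$1+6N/Y$. For $|t|\le2\eps$ we obtain
\[
 |L_j(e^t)|\le2\exp(6Nw/Y+2\eps Y)\le2e^{8Z}\,.
\]
Since $N\le\eps^{-1}e^{N\eps}$, it follows that
\[
 \sum_{j\in[w]}(2\lambda_j+1)|L_j(e^t)|^2\le24N^2e^{16Z}
 \le24\,\eps^{-2}e^{18Z}\,.
\]
A polynomial $h$ of grid width at most $w$ and degree at most $N$ lies in a tensor
product of $n$ such spans. Expand it in the product basis. The Cauchy--Schwarz
inequality gives, for $|t_i|\le2\eps$,
\[
 |h(e^{t_1},\dots,e^{t_n})|^2\le\big(24\,\eps^{-2}e^{18Z}\big)^n
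 \int_{[0,1]^n}h^2\,.
\]
Apply this to each square in $\sigma(e^{-\eps}x)$ and add up.
\end{proof}

We record a consequence of a lower bound on $Z$. For $b\ge1$ and $0<a\le1$,
\begin{equation}\label{eq:ZK}
 Z\ge ab\quad\Longrightarrow\quad N\ge\tfrac18a^2\,K(\eps,w,b)\,.
\end{equation}
Indeed, if $N\eps\ge ab/2$, this follows from $K(\eps,w,b)\le2b/\eps$. Otherwise
$N\eps\min\{w,2N\}\ge a^2b^2/4$, which gives both $N\ge a^2b^2/(4\eps w)$ and
$N\ge ab/\sqrt{8\eps}$.

\subsection{Proving Theorem~\ref{thm:main}(2)}
Let $n=3$ and $a_i:=1-x_i^2$, and let $p\ge2$ be an even integer. Take $f:=a_3$
and
\[
 g_1:=4-\|x\|_2^2\,,\quad g_2:=a_3(a_1+a_3^p)\,,\quad g_3:=a_3(a_2+a_3^p)\,,\quad
 g_4:=a_1a_2a_3\,,\quad g_5:=1\,.
\]
Then $[0,1]^3\subset S$. If $a_3<0$ and $g_2,g_3\ge0$, then $a_1,a_2<0$, and so
$g_4<0$. Hence $f\ge0$ on $S$. Suppose that \eqref{eq:rep} holds with
$\eps\le1/100$ and $\sigma_j\in\Omega_w$. Put $N:=k+2$, so that
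$\deg\sigma_j\le2N$, and put $\eta:=(2\eps)^p$. Given $\rho\in(0,1/100]$, define
\[
 \omega_j(u,v):=1+(4e^{-\rho})^{-k}\,
 \sigma_j\big(e^{u/2},e^{v/2},\sqrt{1+2\eps}\big)\,,\qquad j=2,3,4\,.
\]
These functions are entire, and they are at least $1$ on $\R^2$.

\begin{lem}\label{lem:asym}
Suppose that $\rho>100\eta$. There is a function $\Phi$, obtained from some
$\omega_j$ by fixing one of its two variables at a point of $I:=[100\eta,\rho]$,
such that
\[
 \cA(\Phi,\rho)\ge\frac1{24}\log\frac{\rho}{100\eta}\,.
\]
\end{lem}

\begin{proof}
Let $\chi(t):=e^t-1$ and $u,v\in[-\rho,\rho]$. At the point
$x=(e^{u/2},e^{v/2},\sqrt{1+2\eps})$ we have $f+\eps=-\eps$, $g_1>0$,
$\theta\ge4e^{-\rho}$ and
\[
 g_2=2\eps(\chi(u)-\eta)\,,\qquad g_3=2\eps(\chi(v)-\eta)\,,\qquad
 g_4=-2\eps\chi(u)\chi(v)\,.
\]
So \eqref{eq:rep} gives $\sum_{j=2}^4(\omega_j-1)g_j\le-\eps$. Since
$g_2+g_3+g_4<\eps$, we obtain
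\begin{equation}\label{eq:three}
 \omega_2\,(\chi(u)-\eta)+\omega_3\,(\chi(v)-\eta)-\omega_4\,\chi(u)\chi(v)<0\,.
\end{equation}
For $t\in I$, the numbers $\chi(\pm t)$ and $\chi(\pm t)-\eta$ have the sign of
$\pm t$, and their absolute values lie in $[0.98t,1.02t]$.

Fix $(u,v)\in I^2$. We claim that one of the six quantities
\begin{equation}\label{eq:six}
 \Big|\log\frac{\omega_j(u,v)}{\omega_j(-u,v)}\Big|\,,\qquad
 \Big|\log\frac{\omega_j(u,v)}{\omega_j(u,-v)}\Big|\,,\qquad j=2,3,4\,,
\end{equation}
exceeds $1/4$. Suppose not. Let $Y_2,Y_3,Y_4>0$ be the absolute values of the
three terms of \eqref{eq:three} at $(u,v)$. On passing to $(u,-v)$ or $(-u,v)$,
each absolute value changes by a factor of at most $1.05\,e^{1/4}<\sqrt2$, up or
down. Applying \eqref{eq:three} at $(u,v)$, $(u,-v)$ and $(-u,v)$ therefore gives
\[
 Y_2+Y_3<Y_4\,,\qquad Y_2+Y_4<2Y_3\,,\qquad Y_3+Y_4<2Y_2\,.
\]
The sum of these inequalities is $Y_4<0$, a contradiction.

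The measure $dt/t$ gives $I$ the mass $R:=\log(\rho/(100\eta))$. By the claim, one
of the six functions \eqref{eq:six} has integral at least $R^2/24$ over $I^2$ with
respect to $du\,dv/(uv)$. For some value of the variable that is not reflected,
the integral in the other variable is at least $R/24$.
\end{proof}

We apply Lemma~\ref{lem:asym} with two choices of $\rho$.

First take $r:=1/(7N)$ and $\rho:=r/16$. If $\rho>100\eta$, the function $\Phi$ of
Lemma~\ref{lem:asym} satisfies the hypothesis of Lemma~\ref{lem:turan}, because a
polynomial of grid width at most $w$ is a $w$-nomial in each single variable.
Lemma~\ref{lem:jensen} then gives
\[
 \log\frac{\rho}{100\eta}\le\frac{24\cdot48\cdot105}{\log16}\,w\,.
\]
This inequality is trivial if $\rho\le100\eta$. Thus there is an absolute constant
$C_0\ge1$ such that
\[
 N\ge e^{-C_0w}(2\eps)^{-p}\,.
\]
Given $c$, we choose $p\ge cC_0$. Then
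\begin{equation}\label{eq:first}
 N\ge N^{1/C_0}\ge e^{-w}(2\eps)^{-c}\,.
\end{equation}

Next take $r:=\eps$ and $\rho:=\eps^{3/2}$. For small $\eps$ we have
$\rho\le r/16$ and $\log(\rho/(100\eta))\ge\ell/4$. On $[0,e^{-\eps}]^3$ we have
$a_i\ge\eps$, $g_j\ge\eps^3$ and $\theta\le4$. So \eqref{eq:rep} gives
$\sigma_j\le2\cdot4^k\eps^{-3}$ there. Lemma~\ref{lem:muntz} and the inequality
$k\rho\le Z$ show that $|\omega_j(u,v)|\le e^{C(\ell+Z)}$ for all complex
$|u|,|v|\le\eps$. The function $\Phi$ of Lemma~\ref{lem:asym} has $\Phi(0)\ge1$,
so Lemma~\ref{lem:jensen} with $t_0=0$ yields
\[
 \frac{\ell}{96}\le\cA(\Phi,\rho)\le\frac{48\,C(\ell+Z)}{\ell/2}\,.
\]
Hence $Z\ge\ell^2/C$ for small $\eps$, and \eqref{eq:ZK} gives
\begin{equation}\label{eq:second}
 N\ge K(\eps,w,\ell^2)/C\,.
\end{equation}
Since $K(\eps,w,\ell^2)\ge\eps^{-1/2}$, we have $k=N-2\ge N/2$ for small $\eps$,
uniformly in $w$. Adding \eqref{eq:first} and \eqref{eq:second} completes the
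proof.\qed

\subsection{Proving Theorem~\ref{thm:prod}(2)}
Let $n=2$, $a_i:=1-x_i^2$ and $f:=a_2$. Take the product description
\[
 g_1:=3-\|x\|_2^2\,,\qquad g_2:=a_2(a_1^2+a_2^8)\,,\qquad g_3:=g_1g_2\,,\qquad
 g_4:=1\,.
\]
The constraint $g_2\ge0$ implies $f\ge0$. Suppose that \eqref{eq:rep} holds with
$\sigma_j\in\Omega_w$, and put $N:=k+2$. On $[0,e^{-\eps}]^2$ we have
$g_j\ge\eps^3$ and $\theta\le3$, so $\sigma_j\le2\cdot3^k\eps^{-3}$ there. At
$x=(1,\sqrt{1+2\eps})$ we have $f+\eps=-\eps$, $\theta\ge3$, $0<g_1<1$ and
$g_2=-(2\eps)^9$. By \eqref{eq:rep} and Lemma~\ref{lem:muntz},
\[
 3^k\,2^{-9}\eps^{-8}\le\sigma_2(x)+\sigma_3(x)\le C\,3^k\eps^{-7}e^{CZ}\,.
\]
Thus $Z\ge\ell/C$ for small $\eps$, and \eqref{eq:ZK} gives
$N\ge K(\eps,w,\ell)/C$. As before, $k\ge N/2$ for small $\eps$.\qed

\section{Semidefinite relaxations with small blocks}
\label{sec:sdp}
Consider problem \eqref{eq:pop} with an arbitrary even $f$, with $S\ne\emptyset$,
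and under (H). The relaxations of \cite{MMEW} have the values
\[
 \rho_{k,s}:=\inf\Big\{\lambda:\ \theta^k(\lambda-f)=\sum_{j\in[m]}\sigma_jg_j\,,\
 \sigma_j\in\Sigma_s\,,\ \deg(\sigma_jg_j)\le2(k+d_f)\Big\}\ \ge\ f^\star\,.
\]
The error bound proved there is $O(k^{-1/c})$ for every $s$.

\begin{cor}\label{cor:rate}
\leavevmode
\begin{enumerate}
\item There is $C_2>0$ such that, for all large $k$ and all $s\ge(C_2\log k)^n$,
\[
 \rho_{k,s}-f^\star\le C_2\Big(\frac{\log^4k}{k\,(s^{1/n}+\log^2k)}
 +\frac{\log^4k}{k^2}\Big)\,.
\]
In particular, the error is $O(1/k)$ for $s=\lceil\log k\rceil^{4n}$.
\item For a product description, there is a fixed $s$ with
$\rho_{k,s}-f^\star=O(\log(k)/k)$.
\item For every $\gamma>0$ there is an instance with $n=3$ such that, for every
sequence $s_k=o(\log k)$, one has $\rho_{k,s_k}-f^\star\ge k^{-\gamma}$ for all
large $k$.
\end{enumerate}
\end{cor}

\begin{proof}
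(1) Apply Theorem~\ref{thm:main}(1) to $f^\star-f$, with $w:=\lfloor s^{1/n}\rfloor$
and with $\eps$ equal to the claimed bound. For large $k$ we have
$k^{-2}\le\eps\le1/3$, so $\ell\le2\log k$. If $C_2\ge2c+1$, then
\[
 e^{-w}\eps^{-c}+K(\eps,w,\ell^2)\le1+16k/C_2+4k/\sqrt{C_2}\,.
\]
This is at most $k/\bar c$ when $C_2$ and $k$ are large. By \eqref{eq:incl},
$\Gamma_w\subset\Sigma_s$.

(2) Apply Theorem~\ref{thm:prod}(1) with $w=\lceil w_0\rceil$ and
$\eps=C\log(k)/k$, using $K(\eps,w,\ell)\le2\ell/\eps$.

(3) Take the data of Theorem~\ref{thm:main}(2) for $c=2/\gamma$, and maximize
$x_3^2-1$. The optimal value is $0$. If $\rho_{k,s_k}<\eps:=k^{-\gamma}$, then
\eqref{eq:rep} holds for $1-x_3^2$ with multipliers in
$\Sigma_{s_k}\subset\Omega_{s_k}$. For large $k$ this gives
$k\ge\underline c\,e^{-s_k}k^2$, which is false.
\end{proof}

Statements (1) and (2) only use multipliers in $\Gamma_w$, whose supports are
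known in advance. The corresponding semidefinite program has one block for each
pair $(j,\alpha)$. It thus has at most $m\binom{n+k+d_f}{n}$ blocks, each of size
at most $\binom{n+w-1}{n}$. The two constraints of the PMSV problem already form a
product description. By Theorem~\ref{thm:prod}(1), this program computes the
squared PMSV with error $O(\log^2(k)/(kw))$ for $w_0\le w\le k$.

Our bounds match in terms of the grid width $w$. In terms of the number $s$ of
monomials, the upper bounds apply with $w=\lfloor s^{1/n}\rfloor$ and the lower
bounds with $w=s$. So the growth of $s$ needed for a universal exponent lies
between the orders $\log(1/\eps)$ and $\log^n(1/\eps)$, and we do not locate it
more precisely. Nor do we determine the best constants $c$ and $\bar c$ for a
given instance.

\begin{thebibliography}{99}

\bibitem{AM}
A.~A. Ahmadi and A.~Majumdar.
DSOS and SDSOS optimization: more tractable alternatives to sum of squares and
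semidefinite optimization.
\emph{SIAM J. Appl. Algebra Geom.}, 3:193--230, 2019.

\bibitem{AS}
G.~Averkov and C.~Scheiderer.
Convex hulls of monomial curves, and a sparse positivstellensatz.
\emph{Math. Program.}; arXiv:2303.03826, 2023.

\bibitem{BCR}
J.~Bochnak, M.~Coste and M.-F. Roy.
\emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BEZ}
P.~Borwein, T.~Erd\'elyi and J.~Zhang.
M\"untz systems and orthogonal M\"untz--Legendre polynomials.
\emph{Trans. Amer. Math. Soc.}, 342:523--542, 1994.

\bibitem{DP}
P.~J.~C. Dickinson and J.~Povh.
On an extension of P\'olya's Positivstellensatz.
\emph{J. Global Optim.}, 61:615--625, 2015.

\bibitem{GKS}
J.~Gouveia, A.~Kova\v{c}ec and M.~Saee.
On sums of squares of $k$-nomials.
\emph{J. Pure Appl. Algebra}, 226, 2022.

\bibitem{HVZ}
O.~Heijmans-Kuryatnikova, J.~C. Vera and L.~F. Zuluaga.
Degree bounds for Positivstellens\"atze of general semialgebraic sets.
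arXiv:2605.15821, 2026.

\bibitem{MMEW}
V.~Magron, N.~H.~A. Mai, Y.~Ebihara and H.~Waki.
Tractable semidefinite bounds of positive maximal singular values.
arXiv preprint, February 2022.

\bibitem{MM}
N.~H.~A. Mai and V.~Magron.
On the complexity of Putinar--Vasilescu's Positivstellensatz.
arXiv:2104.11606, 2021.

\bibitem{MMLT}
N.~H.~A. Mai, V.~Magron, J.-B. Lasserre and K.-C. Toh.
Tractable hierarchies of convex relaxations for polynomial optimization on the
nonnegative orthant.
arXiv:2209.06175, 2022.

\bibitem{Putinar}
M.~Putinar.
Positive polynomials on compact semi-algebraic sets.
\emph{Indiana Univ. Math. J.}, 42:969--984, 1993.

\bibitem{TB}
A.~Taveira Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda, P.~Kumar, V.~Magron,
L.~Slot, L.~F. Vargas and J.~Vera.
Optimal degree bounds for sum-of-squares representations.
arXiv:2610.24638, 2026.

\bibitem{Turan}
P.~Tur\'an.
\emph{On a New Method of Analysis and Its Applications}. Wiley, 1984.

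\bibitem{ZG}
Y.~Zhao and T.~Gan.
Sharp degree bounds for Putinar certificates in terms of the positivity margin via
analytic sums of squares.
arXiv:2610.26976, 2026.

\end{thebibliography}

\end{document}
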